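\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{problem}{Problem}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Sharp Uniqueness Class for the Two-Population Relative Performance Mean Field Game with Poisson Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

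\begin{document}
\maketitle

\begin{abstract}
This paper studies how far uniqueness extends beyond deterministic strategies in the two-population portfolio game of Li, Liang and Yu, where jumps are idiosyncratic in one population and common in the other. We assume one type per population, positive Brownian volatilities, a nonzero common jump, and jump sizes that do not have opposite signs. The competition weights are nonnegative, sum to less than one in each population, and are positive across populations. Consider adapted strategies of size $O(m(t))$ whose exposure to the common jump is at most $m(t)+O(1)$, where $m$ is nondecreasing and square integrable. We prove that the mean field equilibrium (MFE) is unique in this class if and only if $\int_0^T e^{\kappa m(t)}\ud t<\infty$. Here $\kappa$ is the risk aversion of the first population times its weight on the second. When the integral diverges, every bounded pair of strategies driven by the Brownian common noise coincides with an MFE up to time $T-\epsilon$ with probability at least $1-\epsilon$, however weak the competition is. The same holds for Nash equilibria of large finite games, with bounds uniform in the number of players. If all jumps are idiosyncratic, the MFE is unique in every such class.
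\end{abstract}

\section{Introduction}

Mean field games (MFG), due to Lasry and Lions \cite{LL} and Huang et al.\ \cite{HMC}, replace a large strategic system by a fixed point problem for a representative agent. A common route to uniqueness is to assume weak interaction, so that the fixed point map is a contraction. The conclusion then concerns only the class of strategies on which the contraction is set up.

For portfolio management under relative performance, Espinosa and Touzi \cite{ET} constructed Nash equilibria with exponential utility, and Frei and dos Reis \cite{FR} showed that equilibria may fail to exist. Lacker and Zariphopoulou \cite{LZ} found explicit equilibria under asset specialization, which are unique among constant strategies. Fu et al.\ \cite{FSZ} and Fu and Zhou \cite{FZ} used backward stochastic differential equations (BSDE) to obtain uniqueness among random strategies in Brownian markets, under smallness conditions.

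Several works add jump risk. Bo et al.\ \cite{BWY} and Jiang et al.\ \cite{JLWZ} characterized deterministic equilibria, and Bank and Sedrakjan \cite{BS} constructed signal-driven ones. Becherer and Hesse \cite{BH} proved existence and uniqueness with jumps in the common noise when all agents trade in one market. Our starting point is Li, Liang and Yu \cite{LLY}. Their first population holds assets with idiosyncratic jumps, and their second holds assets with a common jump. For small competition weights, they obtain a mean field equilibrium (MFE) that is unique among deterministic strategies and is the limit of deterministic Nash equilibria.

We show that no smallness condition extends this uniqueness to all admissible strategies, and we locate the exact point where it fails. We take one type per population (Assumption \ref{as1}). For the counterexamples we also require positive cross weights and jump sizes that are not of opposite signs (Assumption \ref{as2}). Theorem \ref{thm:test} gives a necessary and sufficient integral test for uniqueness under a deterministic growth bound, in the spirit of T\"acklind's test for the heat equation \cite{Tac}. The critical growth is logarithmic in the time to maturity. Theorem \ref{thm:any} shows that already at the critical growth, equilibrium places almost no restriction on how investors respond to the Brownian common noise before time $T-\epsilon$. Theorem \ref{thm:finite} carries this over to large finite games, so the convergence result of \cite{LLY} does not extend to adapted equilibria either.

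The cause is that population 1 cannot hedge the common jump. Its cost is therefore exponential in the position of population 2, and the equilibrium is governed by a two-dimensional BSDE with one superquadratic component. Delbaen et al.\ \cite[Theorem 3.3]{DHB} proved non-uniqueness for scalar superquadratic BSDEs. We borrow their idea of applying a large deterministic volatility until one solution meets another. Two further difficulties arise here. Both components must reach zero at the same time, which we arrange by keeping them on a moving curve that solves a parabolic equation. Also, the matching uniqueness result must be proved for a system, without a comparison theorem and with differently informed populations. Non-uniqueness for quadratic systems related to games was found by Frei \cite{Frei} and Wang \cite{Wang}. Our examples have constant coefficients, no random endowment, and arbitrarily weak interaction.

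Section \ref{sec:form} formulates the game, states the main results and proves a verification theorem. Section \ref{sec:constr} constructs the new equilibria, and Section \ref{sec:uniq} proves uniqueness. Section \ref{sec:finite} treats the finite game. Section \ref{sec:disc} discusses the role of the Poisson common noise.

\section{Problem Formulation}\label{sec:form}

Let $B,W^1,W^2$ be Brownian motions and $N^1,N^2$ Poisson processes with intensities $\nu_1,\nu_2>0$, all independent. Put $\tilde N^i_t=N^i_t-\nu_it$. The representative investor of population $i\in\{1,2\}$ has wealth
\[
X^i_t=x_i+\int_0^t\pi^i_r\,\ud S^i_r,\qquad
\ud S^i_t=\mu_i\ud t+\sigma_i\ud W^i_t+b_i\ud B_t+\gamma_i\ud\tilde N^i_t,\qquad t\in[0,T].
\]
She observes the filtration $\FF^i$ generated by $(B,W^i,N^i)$. The common noise $(B,N^2)$ generates $\FF^0$. We write $\BB$ for the filtration of $B$ and $\FF$ for that of all five noises. All filtrations are augmented.

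A strategy $\pi^i$ is admissible if it is $\FF^i$-predictable and $\E\int_0^T|\pi^i_t|^2\ud t<\infty$. By Doob's inequality and It\^o's formula for $(X^i)^2$, this is equivalent to the condition $\E\sup_t|X^i_t|^2<\infty$ of \cite{LLY}. Strategies that agree $\ud t\otimes\p$-a.e.\ are identified.

\begin{problem}\label{prob}
Given a benchmark $H^i_T$, maximize $\E\big[-\frac1{\delta_i}e^{-\delta_i(X^i_T-H^i_T)}\big]$ over admissible $\pi^i$.
\end{problem}

\begin{definition}
An admissible pair $\pi=(\pi^1,\pi^2)$ is an MFE if each $\pi^i$ solves Problem \ref{prob} for
\[
H^i_T=\lambda_{i1}\E[X^1_T|\F^0_T]+\lambda_{i2}\E[X^2_T|\F^0_T],
\]
where $X^1,X^2$ are generated by $\pi$. The certainty equivalent of population $i$ is then $-\delta_i^{-1}\log\E[e^{-\delta_i(X^i_T-H^i_T)}]$.
\end{definition}

This is the game of \cite{LLY} with deterministic type vectors. The first assumption below holds throughout. The second is used only for non-uniqueness.

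\begin{assumption}\label{as1}
All coefficients are deterministic constants, with $\delta_i,\sigma_i,b_i>0$, $\gamma_2\neq0$, $\lambda_{ij}\ge0$ and $\lambda_{i1}+\lambda_{i2}<1$.
\end{assumption}

\begin{assumption}\label{as2}
$\lambda_{12}>0$, $\lambda_{21}>0$ and $\gamma_1\gamma_2\ge0$.
\end{assumption}

\subsection{Main results}

\begin{definition}
An \emph{envelope} is a continuous nondecreasing function $m:[0,T)\to[1,\infty)$ with $\int_0^Tm(t)^2\ud t<\infty$. The class $\cC(m)$ consists of the admissible pairs such that, for some constant $C$,
\begin{equation}\label{eq:class}
|\pi_t|\le Cm(t),\qquad \gamma_2\pi^2_t\le m(t)+C,\qquad \ud t\otimes\p\text{-a.e.}
\end{equation}
\end{definition}

Every $\cC(m)$ contains all bounded admissible pairs. For each of its elements, $\int_0^T|\pi_t|^2\ud t$ is bounded by a constant. Set $\kappa=\delta_1\lambda_{12}$.

\begin{theorem}\label{thm:test}
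Under Assumption \ref{as1} there is a constant MFE $\pi^*$. Let $m$ be an envelope.
\begin{enumerate}
\item[(i)] If $\int_0^Te^{\kappa m(t)}\ud t<\infty$, then $\pi^*$ is the only MFE in $\cC(m)$.
\item[(ii)] If $\int_0^Te^{\kappa m(t)}\ud t=\infty$ and Assumption \ref{as2} holds, then $\cC(m)$ contains a continuum of MFEs.
\end{enumerate}
\end{theorem}

For example, under both assumptions the MFE is unique for $m(t)=1+c\log\frac{T}{T-t}$ if and only if $c<1/\kappa$. Part (ii) follows from the next result.

\begin{theorem}\label{thm:any}
Let Assumptions \ref{as1} and \ref{as2} hold, let $m$ be an envelope with $\int_0^Te^{\kappa m(t)}\ud t=\infty$, and let $\epsilon\in(0,T)$.
\begin{enumerate}
\item[(i)] For every $y>0$ there is an MFE $\pi\in\cC(m)$ with the following properties. It equals $\pi^*$ on $[0,T-\epsilon]$, and $\int_0^T|\pi_t-\pi^*|^2\ud t\le\epsilon$ a.s. Compared with $\pi^*$, it lowers the certainty equivalent of population 1 by exactly $y$ and that of population 2 by at most $\epsilon$.
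\item[(ii)] For every bounded $\BB$-predictable $\R^2$-valued process $\alpha$ and every $q\in[1,2)$, there is an MFE $\pi\in\cC(m)$ with
\begin{equation}\label{eq:approx}
\p\big(\pi_t=\alpha_t\text{ for all }t\le T-\epsilon\big)\ge1-\epsilon,\qquad
\E\int_0^T|\pi_t-\alpha_t|^q\ud t\le\epsilon.
\end{equation}
\end{enumerate}
These equilibria are $\BB$-predictable and have a.s.\ bounded paths. They remain optimal against all square integrable $\FF$-predictable deviations.
\end{theorem}

\subsection{The auxiliary problem and a verification theorem}

Let $\varsigma$ be the sign of $\gamma_2$. Replacing $(S^i,\pi^i,B,W^i)$ by $(\varsigma S^i/b_i,\varsigma b_i\pi^i,\varsigma B,\varsigma W^i)$ changes neither the wealth processes nor $\gamma_2\pi^2$. In the proofs we may therefore assume
\[
b_1=b_2=1,\qquad\gamma_2>0.
\]
Assumption \ref{as2} then gives $\gamma_1\ge0$. The letters $c,C$ denote positive constants that may change from line to line.

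Given an admissible pair, let $a^1$ be the predictable projection of $\pi^1$ on $\BB$, and $a^2$ that of $\pi^2$ on $\FF^0$. By independence of the noises, the benchmark is the terminal value of
\begin{equation}\label{eq:H}
\ud H^i_t=\sum_j\lambda_{ij}\mu_ja^j_t\,\ud t+(\lambda a_t)_i\,\ud B_t+\lambda_{i2}\gamma_2a^2_t\,\ud\tilde N^2_t,\qquad H^i_0=(\lambda x)_i,
\end{equation}
where $\lambda=(\lambda_{ij})$. Put $\phi_i(x)=(e^{\delta_ix}-1-\delta_ix)/\delta_i\ge0$. Suppose that $\ud\Theta=\beta\,\ud t+\sum_k\theta_k\ud W^k+\sum_kj_k\ud\tilde N^k$, where $W^0=B$. By It\^o's formula, $e^{\delta_i\Theta}$ is a local martingale if and only if
\begin{equation}\label{eq:ito}
\beta+\frac{\delta_i}2\sum_k\theta_k^2+\sum_k\nu_k\phi_i(j_k)=0.
\end{equation}
If it is a martingale, then under the measure it defines, $W^k$ has drift $\delta_i\theta_k$ and $N^k$ has intensity $\nu_ke^{\delta_ij_k}$.

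This leads to an auxiliary static problem. For $a\in\R^2$ and $\zeta=(z,\xi,u)\in\R^3$, minimize over $p\in\R$ the strictly convex, coercive function
\begin{equation}\label{eq:h}
\begin{aligned}
h_i(p;a,\zeta)={}&\sum_j\lambda_{ij}\mu_ja_j-\mu_ip+\frac{\delta_i}2\Big[\big(z+(\lambda a)_i-p\big)^2+(\xi-\sigma_ip)^2\Big]\\
&+\nu_i\phi_i\big(u+v_i(a)-\gamma_ip\big)+J_i(a),
\end{aligned}
\end{equation}
where
\[
v_1=0,\qquad v_2(a)=\lambda_{22}\gamma_2a_2,\qquad J_1(a)=\nu_2\phi_1(\lambda_{12}\gamma_2a_2),\qquad J_2=0.
\]
Denote the minimizer by $P_i(a,\zeta)$ and the minimum by $g_i(a,\zeta)$. The term $J_1$ is the cost of the common jump to population 1. With $\eta_1=\delta_1\gamma_1$ and $\eta_2=\delta_2(1-\lambda_{22})\gamma_2$, define $\cZ:\R^2\to\R^2$ by
\begin{equation}\label{eq:Z}
\cZ_i(a)=a_i-(\lambda a)_i+\psi_i(a_i),\qquad
\psi_i(p)=\sigma_i^2p-\frac{\mu_i}{\delta_i}+\frac{\gamma_i\nu_i}{\delta_i}\big(1-e^{-\eta_ip}\big).
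\end{equation}

\begin{lemma}\label{lem:static}
\begin{enumerate}
\item[(i)] $P_i$ is Lipschitz and $0\le\partial P_2/\partial a_2\le\lambda_{22}$. On $\{|u|\le1\}$ we have $|\nabla(g_i-J_i)|\le C(1+|a|+|\zeta|)$.
\item[(ii)] For $z\in\R^2$, the equations $a_i=P_i(a,(z_i,0,0))$, $i=1,2$, are equivalent to $z=\cZ(a)$. The map $\cZ$ is a bijection, and its inverse $A$ is smooth and Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
With $E=e^{\delta_i(u+v_i-\gamma_ip)}$, the first-order condition is
\begin{equation}\label{eq:foc}
\mu_i+\delta_i\big(z+(\lambda a)_i-p\big)+\delta_i\sigma_i(\xi-\sigma_ip)+\gamma_i\nu_i(E-1)=0.
\end{equation}
Differentiating it gives
\[
(1+\sigma_i^2+\gamma_i^2\nu_iE)\,\ud p=\ud\big(z+(\lambda a)_i\big)+\sigma_i\,\ud\xi+\gamma_i\nu_iE\,\ud(u+v_i),
\]
which proves the claims on $P_i$. Since $\partial_ph_i=0$ at the minimizer, the partial derivatives of $g_i-J_i$ are affine functions of $(a,z,\xi,P_i,E)$. If $\gamma_i\ne0$, then \eqref{eq:foc} gives $E\le C(1+|a|+|\zeta|)$. If $i=1$ and $\gamma_1=0$, then $E\le e^{\delta_1}$. This proves (i).

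Setting $p=a_i$ and $\xi=u=0$ in \eqref{eq:foc} gives $z_i=\cZ_i(a)$. This reads $a_i=(\mathrm{id}+\psi_i)^{-1}(z_i+(\lambda a)_i)$. As $\psi_i'>0$, the right side is $1$-Lipschitz in $z$ and a contraction in $a$ for the maximum norm. Hence $A$ exists and is Lipschitz. It is smooth because the Jacobian of $\cZ$ is strictly diagonally dominant.
\end{proof}

Define
\[
\pi^*=A(0),\qquad F_i(z)=g_i\big(A(z),(z_i,0,0)\big),\qquad f(z)=F(z)-F(0).
\]
The equation $\cZ(\pi^*)=0$ is the equilibrium system of \cite{LLY} for deterministic types. We shall study the two-dimensional BSDE
\begin{equation}\label{eq:bsde}
\ud Y_t=-f(Z_t)\,\ud t+Z_t\,\ud B_t,\qquad Y_T=0.
\end{equation}

\begin{lemma}\label{lem:jensen}
Let $H^i$ be given by \eqref{eq:H} with $\int_0^T|a_t|^2\ud t$ bounded. Let $X^i$ be generated by any square integrable $\FF$-predictable strategy, and put $L=H^i-X^i$. Then
\[
\E\big[e^{\delta_i(L_T-L_t)}\big|\F_t\big]\ge\exp\Big(-C\Big\|\int_t^T(1+|a_r|)\,\ud r\Big\|_\infty\Big).
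\]
\end{lemma}

\begin{proof}
Let $\hat\p$ have density $\mathcal E(-\frac{\mu_i}{\sigma_i}W^i)_T\in L^2(\p)$. Under $\hat\p$, the process $X^i$ is a local martingale with integrable supremum, hence a martingale. The stochastic integrals in \eqref{eq:H} are also $\hat\p$-martingales. By Bayes' rule and Jensen's inequality, the logarithm of the left side is at least $\delta_i\hat\E[H^i_T-H^i_t|\F_t]-\mu_i^2(T-t)/(2\sigma_i^2)$.
\end{proof}

\begin{theorem}[Verification]\label{thm:ver}
Let $(Y,Z)$ solve \eqref{eq:bsde} in the filtration $\BB$. Suppose that $Z$ has a.s.\ bounded paths and that $\int_0^T|Z_t|^2\ud t$ is bounded by a constant. Then $\pi=A(Z)$ is an MFE, and $\pi^i$ is optimal among all square integrable $\FF$-predictable strategies. The certainty equivalent of population $i$ is $x_i-(\lambda x)_i-TF_i(0)-Y^i_0$.
\end{theorem}

\begin{proof}
Here $a=\pi$, and $\int_0^T|\pi_t|^2\ud t$ is bounded. Fix $i$ and put
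\[
D_t=\exp\big\{\delta_i\big(H^i_t-X^i_t+Y^i_t+(T-t)F_i(0)\big)\big\}.
\]
By \eqref{eq:ito} and the definition of $F_i$, the process $D/D_0$ is a local martingale. It is a product of stochastic exponentials, one for each noise, with $\BB$-predictable integrands. Given the path of $B$, the factors of the other noises are independent and have bounded deterministic integrands, so they have mean one. The factor of $B$ satisfies Novikov's condition. Thus $\ud\Q=(D_T/D_0)\,\ud\p$ is a probability measure. The $\Q$-drift of $S^i$ is the left side of \eqref{eq:foc}, which vanishes.

Let $X'$ be the wealth of a deviation with finite expected utility. Then $\Delta=X'-X^i$ is a local $\Q$-martingale, and
\[
\E\big[e^{\delta_i(H^i_T-X'_T)}\big]=D_0\,\E^\Q\big[e^{-\delta_i\Delta_T}\big]<\infty.
\]
Bayes' rule and Lemma \ref{lem:jensen} give $\E^\Q[e^{-\delta_i\Delta_T}|\F_t]\ge\exp(-C-\delta_i\Delta_t-\delta_iY^i_t)$. Since $\log x\le x$,
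\[
-\delta_i\Delta_t\le C+\delta_iY^i_t+\E^\Q\big[e^{-\delta_i\Delta_T}\big|\F_t\big].
\]
From $f_i(z)\ge-C(1+|z|)$ we get $Y^i_t\le C+\sup_r|\int_0^rZ^i\ud B|$. This bound is $\Q$-integrable, because $Z^i$ and the $\Q$-drift of $B$ have bounded $L^2[0,T]$ norms. So $\Delta$ is bounded below by a $\Q$-martingale and is therefore a $\Q$-supermartingale. Jensen's inequality gives $\E^\Q[e^{-\delta_i\Delta_T}]\ge1$. Hence $\pi^i$ is optimal, with certainty equivalent $-\delta_i^{-1}\log D_0$.
\end{proof}

The solution $Y=Z=0$ shows that $\pi^*$ is an MFE.

\section{Construction of Non-Deterministic Equilibria}\label{sec:constr}

In this section Assumption \ref{as2} holds and $\int_0^Te^{\kappa m(t)}\ud t=\infty$. We read \eqref{eq:bsde} forward in time and choose $Z$ so as to steer $Y$ to the origin.

\subsection{Choice of the volatility}

\begin{lemma}\label{lem:growth}
There are $\omega,z_0,c,C>0$ such that, for $z_1\ge z_0$ and $|z_2|\le2$,
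\[
|\gamma_2A_2(z)-\omega z_1|\le C,\qquad f_1(z)\ge ce^{\kappa\omega z_1},\qquad cz_1^2\le f_2(z)\le Ce^{\kappa\omega z_1/2}.
\]
\end{lemma}

\begin{proof}
The matrix $\Sigma=\mathrm{Id}-\lambda+\mathrm{diag}(\sigma_1^2,\sigma_2^2)$ has positive determinant, and
\[
d=\Sigma^{-1}(1,0)^\top=(1-\lambda_{22}+\sigma_2^2,\ \lambda_{21})^\top/\det\Sigma
\]
has positive entries. Since $\eta_1,\eta_2\ge0$, the difference $\cZ(a)-\Sigma a$ is bounded on $[0,\infty)^2$. Hence $\cZ(z_1d)=z+O(1)$, and the Lipschitz property of $A$ gives $A(z)=z_1d+O(1)$. Take $\omega=\gamma_2d_2$.

In \eqref{eq:h} at $p=A_i(z)$, the terms containing $\mu_1,\mu_2$ are $O(z_1)$ and all others are nonnegative. The lower bounds come from the terms $J_1$ and $\frac{\delta_2}2\sigma_2^2A_2^2$. For large $z_1$ the argument of $\phi_2$ is negative, so $f_2(z)=O(z_1^2)$. This implies the upper bound, which is stated in the weaker form that persists in Section \ref{sec:finite}.
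\end{proof}

Let $m_0(t)=\min\{m(t),\kappa^{-1}\log\frac T{T-t}\}$. Then $\int_0^Te^{\kappa m_0}\ud t=\infty$. Indeed, either $m_0=m$ near $T$, or the second entry is the minimum along a sequence $t_k\uparrow T$. In the latter case, monotonicity gives $\int_{t_k}^Te^{\kappa m_0}\ud t\ge T$ for every $k$.

Choose a smooth nondecreasing $\ell$ on $[0,T)$ with $|\ell-m_0|\le1$, and set
\[
s(t)=(\ell(t)+K)/\omega .
\]
This function is square integrable. By Lemma \ref{lem:growth}, there is $K_0>1$ such that for all $K\ge K_0$,
\begin{gather}
cs(t)^2\le f_2(s(t),z_2)\le \frac{f_1(s(t),z_2)}{s(t)}\qquad\text{for }|z_2|\le2,\label{eq:s1}\\
\int_0^T\inf_{|z_2|\le2}f_1(s(t),z_2)\,\ud t=\infty,\qquad \bar w(t):=\int_t^Tf_2(s(r),0)\,\ud r<\infty.\label{eq:s2}
\end{gather}
Here $c$ does not depend on $K$. Moreover, the positions $A(s(t),z_2)$ with $|z_2|\le2$ satisfy \eqref{eq:class}, with a constant that depends on $K$.

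\subsection{A moving curve that shrinks to the origin}

\begin{lemma}\label{lem:pde}
For $K\ge K_0$ there is $w\in C([0,T]\times[0,\infty))\cap C^{1,2}([0,T)\times(0,\infty))$ with
\begin{equation}\label{eq:pde}
w_t+\tfrac12s^2w_{yy}-f_1(s,sw_y)\,w_y+f_2(s,sw_y)=0,\qquad w(t,0)=w(T,y)=0,
\end{equation}
such that $0\le w(t,y)\le\bar w(t)$ and $0\le s(t)w_y(t,y)\le1$.
\end{lemma}

\begin{proof}
Take a smooth compactly supported $\chi:\R\to[-2,2]$ with $\chi(x)=x$ on $[-1,1]$, and put
\[
\mathcal H(t,x)=f_2\big(s,\chi(sx)\big)-xf_1\big(s,\chi(sx)\big),\qquad s=s(t).
\]
Fix $T'<T$. For $t\le T'$, the function $\mathcal H$ is smooth and uniformly Lipschitz in $x$. Consider
\begin{equation}\label{eq:pde2}
w_t+\tfrac12s^2w_{yy}+\mathcal H(t,w_y)=0,\qquad w(t,0)=w(T',y)=0.
\end{equation}
In the time variable $r=\int_t^{T'}s^2$, this is a semilinear heat equation on the half-line. The Dirichlet heat semigroup satisfies $\|\partial_y\mathsf P_r\varphi\|_\infty\le Cr^{-1/2}\|\varphi\|_\infty$. Picard iteration in Duhamel's formula therefore gives a bounded continuous solution $w^{T'}$ with bounded gradient.

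We use the interior estimates for the heat equation \cite[Chapter IV]{LSU}. For a bounded solution, a bounded source gives local H\"older bounds on $w_y$, and a H\"older source gives local H\"older bounds on $w_t$ and $w_{yy}$. Thus $w^{T'}$ is classical for $y>0$. The difference of a subsolution and a supersolution of \eqref{eq:pde2} satisfies a linear parabolic inequality with bounded drift. So comparison holds for functions of at most linear growth.

By \eqref{eq:s1}, the function $0$ is a subsolution, and $\bar w$ solves the differential equation. For $t\ge t_0$, monotonicity of $s$ and \eqref{eq:s1} give $\mathcal H(t,1/s(t_0))\le0$, so $y/s(t_0)$ is a supersolution on $[t_0,T']$. Therefore
\begin{equation}\label{eq:barrier}
0\le w^{T'}(t,y)\le\min\{\bar w(t),\,y/s(t_0)\},\qquad t_0\le t\le T'.
\end{equation}
For $y'>0$, the translate $w^{T'}(t,y+y')$ solves the same differential equation. Comparison, with \eqref{eq:barrier} on the boundary $y=0$, yields
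\[
0\le w^{T'}(t,y+y')-w^{T'}(t,y)\le y'/s(t_0),\qquad t_0\le t\le T'.
\]
Taking $t=t_0$ gives $0\le sw^{T'}_y\le1$, so the cutoff $\chi$ is inactive.

By comparison again, $w^{T'}$ increases with $T'$. The bounds above and the interior estimates show that the limit $w$ as $T'\uparrow T$ is a classical solution of the equation in \eqref{eq:pde}. The boundary values are attained continuously by \eqref{eq:barrier}.
\end{proof}

\begin{lemma}\label{lem:steer}
Let $\rho<T$ be a $\BB$-stopping time and let $\bar y>0$ be $\mathcal B_\rho$-measurable. There are a $\BB$-stopping time $\tau\in(\rho,T)$ and a $\BB$-predictable $Z$ on $(\rho,\tau)$, with $Z^1_t=s(t)$ and $0\le Z^2_t\le1$, such that the solution of
\[
\ud Y_t=-f(Z_t)\ud t+Z_t\ud B_t,\qquad Y_\rho=(\bar y,w(\rho,\bar y)),
\]
satisfies $Y_\tau=0$. Moreover, with $c$ as in \eqref{eq:s1},
\begin{equation}\label{eq:height}
c\,\E\int_\rho^\tau s^2\ud t\le\E\,w(\rho,\bar y),\qquad
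\lim_{y\to\infty}w(t,y)\ge c\,(T-t)\frac{(K-1)^2}{\omega^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $Z_t=s(t)\big(1,w_y(t,Y^1_t)\big)$. The resulting equation for $Y^1$ has a drift that is locally Lipschitz on $(0,\infty)$ and bounded on $[0,T']\times(0,\infty)$ for each $T'<T$. So it has a strong solution up to $\tau=T\wedge\inf\{t\ge\rho:Y^1_t=0\}$. On $\{\tau=T\}$, the integral $\int s\,\ud B$ converges, while $\int f_1(Z)\,\ud t=\infty$ by \eqref{eq:s2}. This contradicts $Y^1>0$. Hence $\tau<T$ a.s.

By It\^o's formula and \eqref{eq:pde}, the process $w(t,Y^1_t)$ has drift $-f_2(Z_t)$ and volatility $Z^2_t$. So it equals $Y^2_t$, and $Y^2_\tau=w(\tau,0)=0$. Taking expectations gives $\E\,w(\rho,\bar y)=\E\int_\rho^\tau f_2(Z_t)\ud t$, and \eqref{eq:s1} yields the first inequality in \eqref{eq:height}. Now take $\rho=t$ and $\bar y=y\to\infty$. The drift is bounded on each $[t,T']$, so $\tau\to T$ a.s. The second inequality follows, since $s\ge(K-1)/\omega$.
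\end{proof}

\subsection{Finding the equilibria}

\begin{proof}[Proof of Theorem \ref{thm:any}]
(i) Take $K=K_0$ and $t_1\in(T-\epsilon,T)$, and let $Y_0=(y,w(t_1,y))$. Use Lemma \ref{lem:steer} with $\rho=t_1$ and $\bar y=y$, and put $Z=0$ outside $(t_1,\tau)$. Since $f(0)=0$, we obtain a solution of \eqref{eq:bsde}. As $\tau<T$ and $|Z|\le s+1$, Theorem \ref{thm:ver} applies. Thus $\pi=A(Z)\in\cC(m)$ is an MFE, and the two certainty equivalents fall by $y$ and by $w(t_1,y)\in[0,\bar w(t_1)]$. Also $|\pi-\pi^*|\le Cs\one_{(t_1,T)}$. It remains to take $t_1$ close to $T$.

(ii) Let $\epsilon_1,\epsilon_2\in(0,\epsilon)$ and $t_1=T-\epsilon_2$. Define
\[
V_t=-\int_0^tf(\cZ(\alpha_r))\,\ud r+\int_0^t\cZ(\alpha_r)\,\ud B_r .
\]
Choose $R$ with $\p(\sup_{t\le T}|V_t|\ge R)\le\epsilon_1$, and let $\rho_0=t_1\wedge\inf\{t:|V_t|\ge R\}$. By \eqref{eq:height}, we can choose $K\ge K_0$ and then $y_0>0$ such that $w(t_1,y)>2R+1$ for all $y\ge y_0$. Start from $Y_0=(y_0+R,R+1)$ and define $Z$ in three stages.
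\begin{enumerate}
\item On $[0,\rho_0]$ take $Z=\cZ(\alpha)$. Then $Y_{\rho_0}=Y_0+V_{\rho_0}\in[y_0,\infty)\times[1,2R+1]$.
\item Take $Z=0$, which keeps $Y$ fixed, until
\[
\rho=\inf\{t\ge t_1:w(t,Y^1_{\rho_0})=Y^2_{\rho_0}\}.
\]
The continuous function $w(\cdot,Y^1_{\rho_0})$ exceeds $2R+1$ at $t_1$ and vanishes at $T$. So $\rho\in(t_1,T)$.
\item On $(\rho,\tau)$ use Lemma \ref{lem:steer} with $\bar y=Y^1_{\rho_0}$. Afterwards take $Z=0$.
\end{enumerate}
Then $Y_T=0$, and Theorem \ref{thm:ver} shows that $\pi=A(Z)\in\cC(m)$ is an MFE. It equals $\alpha$ on $[0,\rho_0]$, which gives the first part of \eqref{eq:approx}.

Next, $|\pi-\alpha|\le C\one_{(\rho_0,T]}+Cs\one_{(\rho,\tau)}$, where $C$ does not depend on $\epsilon_1,\epsilon_2$ or $K$. H\"older's inequality and \eqref{eq:height} give
\[
\E\int_0^T|\pi_t-\alpha_t|^q\ud t\le C(\epsilon_1+\epsilon_2)+C\epsilon_2^{1-q/2}(2R+1)^{q/2}.
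\]
As $R$ does not depend on $\epsilon_2$, we conclude by taking first $\epsilon_1$ and then $\epsilon_2$ small.
\end{proof}

\section{Uniqueness of the MFE}\label{sec:uniq}

In this section $\int_0^Te^{\kappa m(t)}\ud t<\infty$ and $\pi\in\cC(m)$ is an MFE. Its projection $a$ also satisfies \eqref{eq:class}. We write $I(t)=\int_t^Tm(r)^2\ud r$. The phrase ``near $T$'' means on $[t_0,T]$ for some deterministic $t_0<T$.

\subsection{Reduction to the Brownian common noise}

Population 2 observes its benchmark, and we put $L^2=H^2-X^2$. Population 1 does not observe $N^2$. Suppose, however, that $a^2$ is $\BB$-predictable on some interval $[t_1,T]$. Integrating out $N^2$ then gives $\E[e^{\delta_1H^1_T}|\F^1_T]=e^{\delta_1\hat H_T}$, where $e^{\delta_1\hat H_{t_1}}=\E[e^{\delta_1H^1_{t_1}}|\mathcal B_{t_1}]$ and
\[
\ud\hat H_t=\Big(\sum_j\lambda_{1j}\mu_ja^j_t+J_1(a_t)\Big)\ud t+(\lambda a_t)_1\,\ud B_t,\qquad t\ge t_1.
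\]
In this case population 1 faces the observable benchmark $\hat H$, and we put $L^1=\hat H-X^1$.

\begin{lemma}\label{lem:nec}
Let $i=2$ and $t_1=0$, or let $i=1$ and suppose that $a^2$ is $\BB$-predictable on $[t_1,T]$. On $[t_1,T]$, the process $\mathcal Y^i_t=\delta_i^{-1}\log\E[e^{\delta_i(L^i_T-L^i_t)}|\F^i_t]$ satisfies
\begin{equation}\label{eq:apriori}
-CI(t)\le\mathcal Y^i_t\le CI(t)+C\one_{\{i=1\}}\int_t^Te^{\kappa m(r)}\ud r.
\end{equation}
Moreover, there is an $\FF^i$-predictable $\zeta^i=(Z^i,\Xi^i,U^i)$ such that
\[
\ud\mathcal Y^i_t=-g_i(a_t,\zeta^i_t)\,\ud t+Z^i_t\ud B_t+\Xi^i_t\ud W^i_t+U^i_t\ud\tilde N^i_t,\qquad \pi^i_t=P_i(a_t,\zeta^i_t).
\]
\end{lemma}

\begin{proof}
Consider switching at time $t$ to the position $\lambda_{22}a^2$ if $i=2$, and to $0$ if $i=1$. After the switch, $L^i$ has no jumps, its volatility is $O(m)$, and its drift is at most $C(m+\one_{\{i=1\}}e^{\kappa m})$. Before time $t<T$ all coefficients are bounded. Hence the optimal expected utility is finite. The switch can be made on any event of $\F^i_t$, so optimality gives the upper bound in \eqref{eq:apriori}. The lower bound follows by conditioning Lemma \ref{lem:jensen} on $\F^i_t$.

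The positive martingale $D_t=\E[e^{\delta_iL^i_T}|\F^i_t]=e^{\delta_i(L^i_t+\mathcal Y^i_t)}$ is a stochastic exponential, by martingale representation in $\FF^i$. So $\mathcal Y^i$ is an It\^o process with some integrands $\zeta^i$. By \eqref{eq:ito}, its drift is $-h_i(\pi^i;a,\zeta^i)$.

Let $\varphi$ be bounded, $\FF^i$-predictable and supported in $(t_1,T]$, with $\int\varphi\,\ud S^i$ bounded. Differentiating the payoff of $\pi^i+r\varphi$ at $r=0$ gives $\E[D_T\int_0^T\varphi\,\ud S^i]=0$. Since $S^i$ has bounded jumps, it is a local martingale on $[t_1,T]$ under the measure with density proportional to $D_T$. By Girsanov's theorem, this is \eqref{eq:foc} at $p=\pi^i$. So $\pi^i$ minimizes $h_i$.
\end{proof}

The next lemma removes a noise on which the driver does not depend.

\begin{lemma}\label{lem:proj}
Let $M$ be a vector of some of $B,W^1,W^2,\tilde N^1,\tilde N^2$. Let $\GG'$ be its filtration, and let $\GG\subset\GG'$ be generated by some of its coordinates. Suppose that, near $T$ and in the filtration $\GG'$,
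\[
\ud\mathcal Y_t=-G_t(\zeta_t)\,\ud t+\zeta_t\cdot\ud M_t,\qquad\mathcal Y_T=0,\qquad\lim_{t\uparrow T}\|\mathcal Y_t\|_\infty=0.
\]
Suppose that $G$ is $\GG$-predictable, that $|G_t(0)|\le C(m(t)^2+e^{\kappa m(t)})$, and that
\[
|G_t(\zeta)-G_t(\zeta')|\le C\big(m(t)+|\zeta|+|\zeta'|\big)|\zeta-\zeta'|
\]
whenever the Poisson coordinates of $\zeta,\zeta'$ lie in $[-1,1]$. Then, near $T$, $\mathcal Y$ is $\GG$-adapted, $\zeta$ is $\GG$-predictable, and the coordinates of $\zeta$ belonging to the noises outside $\GG$ vanish.
\end{lemma}

\begin{proof}
Work on $[t_0,T]$. Put $\epsilon_0=\sup_{t\ge t_0}\|\mathcal Y_t\|_\infty$ and $\|\theta\|_*^2=\sup_{t\ge t_0}\|\E_t\int_t^T|\theta_r|^2\ud r\|_\infty$, where $\E_t$ is conditional expectation at time $t$. The Poisson coordinates of $\zeta$ are jump sizes of $\mathcal Y$, so they are bounded by $2\epsilon_0\le1$ for $t_0$ close to $T$. It\^o's formula for $\mathcal Y^2$ gives, up to localizing stopping times,
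\[
c\,\E_t\int|\zeta|^2\ud r\le\epsilon_0^2+C\epsilon_0\int_{t_0}^T(m^2+e^{\kappa m})\,\ud r+C\epsilon_0\,\E_t\int|\zeta|^2\ud r .
\]
Hence $\|\zeta\|_*\to0$ as $t_0\uparrow T$.

Replace the noises outside $\GG$ by independent copies. This produces $(\mathcal Y',\zeta')$ with the same driver $G$. Passing to the joint filtration does not change the norms. Let $\Delta=\mathcal Y-\mathcal Y'$, and let $\int\theta^2\ud t$, $\theta\ge0$, be the predictable bracket of its martingale part. Up to a positive constant, a retained noise contributes $(\zeta_k-\zeta_k')^2$ to $\theta^2$, and a copied noise contributes $\zeta_k^2+\zeta_k'^2$. So $|\zeta-\zeta'|\le C\theta$ and $\|\theta\|_*<\infty$.

The drift of $\Delta$ is thus at most $\Gamma\theta$ in absolute value, where $\Gamma=C(m+|\zeta|+|\zeta'|)$. The Cauchy--Schwarz inequality and It\^o's formula for $\Delta^2$ give
\[
\|\Delta\|_\infty\le\|\Gamma\|_*\|\theta\|_*,\qquad
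\|\theta\|_*^2\le2\|\Delta\|_\infty\|\Gamma\|_*\|\theta\|_*\le2\|\Gamma\|_*^2\|\theta\|_*^2 .
\]
For $t_0$ close to $T$ we have $2\|\Gamma\|_*^2<1$, so $\theta=0$ and $\Delta=0$. The claims follow, since a random variable that equals a conditionally independent copy of itself is measurable with respect to the conditioning.
\end{proof}

\begin{lemma}\label{lem:red}
Near $T$ we have $\pi=A(Z)$, where $(Y,Z)$ solves \eqref{eq:bsde} in the filtration $\BB$ and
\begin{equation}\label{eq:Ybounds}
|Y^2_t|\le CI(t),\qquad Y^1_t\ge-CI(t),\qquad\lim_{t\uparrow T}\|Y^1_t\|_\infty=0.
\end{equation}
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:proj} three times. Its hypotheses follow each time from Lemma \ref{lem:static}(i) and \eqref{eq:apriori}. All statements below hold near $T$.

First take $\mathcal Y^2$, with $\GG=\FF^0$, $\GG'=\FF^2$ and $G_t=g_2(a_t,\cdot)$. Then $\Xi^2=0$, and $\pi^2=P_2(a,\zeta^2)$ is $\FF^0$-predictable. So $\pi^2=a^2$.

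Since $0\le\partial P_2/\partial a_2\le\lambda_{22}<1$, the equation $a_2=P_2(a,(z,0,u))$ has a unique solution $a_2=\hat P(a_1,z,u)$, and $\hat P$ is Lipschitz. Take $\mathcal Y^2$ again, now with $\GG=\BB$, $\GG'=\FF^0$ and
\[
G_t(z,u)=g_2\big((a^1_t,\hat P(a^1_t,z,u)),(z,0,u)\big).
\]
Then $U^2=0$, and $a^2=\hat P(a^1,Z^2,0)$ is $\BB$-predictable.

Lemma \ref{lem:nec} now applies to population 1. Take $\mathcal Y^1$, with $\GG=\BB$, $\GG'=\FF^1$ and $G_t=g_1(a_t,\cdot)$. Then $\Xi^1=U^1=0$ and $\pi^1=a^1$. Lemma \ref{lem:static}(ii) gives $\pi=A(Z)$. Finally put $Y_t=\mathcal Y_t-(T-t)F(0)$, and note that $T-t\le I(t)$.
\end{proof}

\subsection{Uniqueness for the reduced system}

\begin{proof}[Proof of Theorem \ref{thm:test}(i)]
Let $(Y,Z)$ be as in Lemma \ref{lem:red}. Note that $Z=\cZ(\pi)$ is bounded on $[t_0,T']$ for each $T'<T$. Define the continuous nondecreasing function
\[
k(t)=\int_0^1(1-r)e^{r\kappa m(t)}\ud r\ge\tfrac12 .
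\]
If $\kappa>0$ then $km^2\le\kappa^{-2}e^{\kappa m}$, and if $\kappa=0$ then $k=\frac12$. In both cases
\begin{equation}\label{eq:kI}
k(t)I(t)\le\int_t^Tk(r)m(r)^2\ud r\longrightarrow0\qquad\text{as }t\uparrow T.
\end{equation}
Expand $J_1$ about $\pi^*$ by Taylor's formula with second-order integral remainder. Since $\gamma_2\pi^2\le m+C$ and $|\pi-\pi^*|\le C|Z|$, we get $|J_1(\pi)-J_1(\pi^*)|\le C(|Z|+k|Z|^2)$. With Lemma \ref{lem:static}(i), this gives a constant $C_0$ such that
\begin{equation}\label{eq:fbound}
|f(Z_t)|\le C_0\big(|Z_t|+k(t)|Z_t|^2\big).
\end{equation}

\emph{Step 1: an improved upper bound on $Y^1$.} Put
\[
\Phi=Y^1+32C_0k\,(Y^2)^2 .
\]
By \eqref{eq:Ybounds} and \eqref{eq:kI}, we have $\|\Phi_t\|_\infty\to0$, and $64C_0k|Y^2|\le1$ near $T$. The volatility of $\Phi$ is $\Lambda=Z^1+64C_0kY^2Z^2$. So $|Z|\le|\Lambda|+2|Z^2|$, and $|Z|^2\le2\Lambda^2+8|Z^2|^2$. Also $|Z|\le\frac12+k|Z|^2$. The term in $\ud k$ is nonnegative, and the remaining drift of $\Phi$ is at least
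\[
-2|f(Z)|+32C_0k|Z^2|^2\ \ge\ -C_0-4C_0k|Z|^2+32C_0k|Z^2|^2\ \ge\ -C_0-8C_0k\Lambda^2 .
\]
On $[t_0,T']$ the process $k\Lambda$ is bounded, so a Girsanov transformation removes the last term. Under the new measure $\Phi_t+C_0t$ is a submartingale. Hence $Y^1_t\le\Phi_t\le\|\Phi_{T'}\|_\infty+C_0(T-t)$. Letting $T'\uparrow T$ and using \eqref{eq:Ybounds}, we obtain $|Y_t|\le CI(t)$ near $T$.

\emph{Step 2: $Y$ vanishes near $T$.} By Step 1 and \eqref{eq:kI}, we have $2C_0k|Y|\le\frac14$ near $T$. By \eqref{eq:fbound}, the drift of $|Y|^2$ satisfies
\[
|Z|^2-2Y\cdot f(Z)\ge\tfrac12|Z|^2-4C_0^2|Y|^2 .
\]
Taking expectations on $[t,T']$ and letting $T'\uparrow T$ gives
\[
\E|Y_t|^2+\frac12\E\int_t^T|Z_r|^2\ud r\le4C_0^2\int_t^T\E|Y_r|^2\ud r.
\]
Gronwall's inequality yields $Y=Z=0$. So $\pi=\pi^*$ near $T$.

\emph{Step 3: continuation.} Let $t_*<T$ be the smallest time such that $\pi=\pi^*$ a.e.\ on $[t_*,T]$, and suppose $t_*>0$. Consider deviations that equal $\pi^{*,i}$ after $t_*$. For these, the increment of $H^i-X^i$ over $[t_*,T]$ is a fixed random variable, independent of $\F_{t_*}$ and with all exponential moments. The expected utility therefore factorizes, and $\pi$ restricts to a bounded MFE of the game with horizon $t_*$. Steps 1 and 2 for that game give $\pi=\pi^*$ near $t_*$, a contradiction.
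\end{proof}

\section{Finite Population Game with $n_1+n_2$ Players}\label{sec:finite}

Let population $i$ have $n_i$ players, and write $n=(n_1,n_2)$. Each player has her own independent copy of $W^i$, and each player of population 1 has her own independent copy of $N^1$. The noises $B$ and $N^2$ are shared. As in \cite{LLY}, the benchmark is
\[
H^i_T=\sum_j\frac{\lambda_{ij}}{n_j}\sum_{l=1}^{n_j}X^{j,l}_T .
\]
Strategies are square integrable and predictable for the filtration of all noises. A profile is a Nash equilibrium if no player gains by changing her strategy while the others' strategy processes stay fixed. A deviating player takes her own effect on the benchmark into account.

\begin{theorem}\label{thm:finite}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $m,\epsilon,\alpha,q$ be as in Theorem \ref{thm:any}(ii). There are $n_0$ and $C$ with the following property. For all $n_1\ge n_0$ and $n_2\ge1$, there is a Nash equilibrium in which all players of population $i$ use the same $\BB$-predictable strategy $\pi^{i,n}$, and the pair $\pi^n$ satisfies \eqref{eq:approx} and \eqref{eq:class} with this constant $C$.
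\end{theorem}

\begin{proof}
Put $\vartheta_i=1-\lambda_{ii}/n_i\in(0,1]$. A player's relative wealth is $\vartheta_i$ times her own wealth, minus a process that she does not control. Let the other players hold the positions $a$, and form her auxiliary problem from \eqref{eq:ito} as before.

Divide the first-order condition at $p=a_i$ by $\vartheta_i$. It becomes $z_i=\cZ^n_i(a)$, where $\cZ^n$ is \eqref{eq:Z} with $\sigma_i^2$ replaced by $\vartheta_i\sigma_i^2$ and $\eta_1$ by $\vartheta_1\eta_1$. The proof of Lemma \ref{lem:static}(ii) gives a smooth inverse $A^n$ whose Lipschitz constant is bounded in $n$.

The minimum $F^n_i(z)$ is obtained from $h_i(a_i;a,(z_i,0,0))$, at $a=A^n(z)$, by two changes. The player's own idiosyncratic loadings, namely $\sigma_ia_i$ and, for $i=1$, $\gamma_1a_1$, are multiplied by $\vartheta_i$. The idiosyncratic noises of the other players add
\[
\frac{\delta_i}2\sum_j\big(n_j-\one_{\{i=j\}}\big)\Big(\frac{\lambda_{ij}\sigma_ja_j}{n_j}\Big)^2
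+\big(n_1-\one_{\{i=1\}}\big)\,\nu_1\phi_i\Big(\frac{\lambda_{i1}\gamma_1a_1}{n_1}\Big).
\]
This term lies between $0$ and $C|a|^2e^{C|a|/n_1}$. Hence, for $n_1\ge n_0$, the proof of Lemma \ref{lem:growth} applies to $f^n=F^n-F^n(0)$. The constants $z_0,c,C$ do not depend on $n$, and $\omega=\omega_n$ stays in a compact subset of $(0,\infty)$.

Lemma \ref{lem:jensen} and Theorem \ref{thm:ver} hold with the same proofs, after replacing $X^i$ by $\vartheta_iX^{i,l}$ and $H^i$ by the other players' contribution to the benchmark. The construction of Section \ref{sec:constr} uses only these results, Lemma \ref{lem:growth}, smoothness, and the Lipschitz property of $A$. So it produces Nash equilibria.

Finally, $A^n(0)$, $\cZ^n(\alpha)$ and $f^n(\cZ^n(\alpha))$ are bounded uniformly in $n$. Thus $\epsilon_1$, $R$ and $\epsilon_2$ can be chosen independently of $n$, and by \eqref{eq:height} so can $K$. The constant in \eqref{eq:class} does not involve $y_0$, so it too is independent of $n$.
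\end{proof}

\begin{corollary}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $m(t)=1+\kappa^{-1}\log\frac T{T-t}$. There is a sequence of Nash equilibria with $n_1=n_2\to\infty$ that satisfies \eqref{eq:class} with a single constant, does not converge in $\ud t\otimes\p$-measure, and has no subsequence converging in measure to $\pi^*$.
\end{corollary}

\begin{proof}
Fix $\epsilon<\min\{T,\frac12\}$. Apply Theorem \ref{thm:finite} with $\alpha=\pi^*+(1,0)$ for even $n_1$ and with $\alpha=\pi^*-(1,0)$ for odd $n_1$.
\end{proof}

\section{Discussions on the Impact of Poisson Common Noise}\label{sec:disc}

We first check that the multiplicity in the MFG requires the jump to be common.

\begin{corollary}
Let Assumption \ref{as1} hold, and make $N^2$ idiosyncratic by replacing $\FF^0$ with $\BB$ in the definition of an MFE. Then, for every envelope $m$, there is exactly one MFE in $\cC(m)$, and it is constant.
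\end{corollary}

\begin{proof}
Now $a$ is $\BB$-predictable and \eqref{eq:H} has no jump term. So $v_2=J_1=0$ and $\eta_2=\delta_2\gamma_2$. Theorem \ref{thm:ver} gives the constant MFE. Section \ref{sec:uniq} applies with $\kappa$ replaced by $0$. In Lemma \ref{lem:nec}, both populations switch to the position $0$. In Lemma \ref{lem:red}, one application of Lemma \ref{lem:proj} with $\GG=\BB$ suffices for each population.
\end{proof}

The equilibria of Section \ref{sec:constr} have a simple interpretation. Population 2 holds a large exposure to the common jump until a time $\tau$ that depends on $B$. Population 1 cannot hedge the jump, but it can hedge the length of this period by taking exposure to $B$. Population 2 tracks that exposure through its own asset, and thereby acquires the jump exposure that population 1 feared. It is observed in \cite{LLY} that the best response of population 1 does not depend on the jump loading of its benchmark. This is true for deterministic loadings, for which $\int_0^TJ_1(a_t)\ud t$ is a constant. For random loadings this integral is a liability that population 1 hedges.

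Weak competition makes the required positions large but does not exclude them. For instance, give both populations the mean parameters of \cite[Table 1]{LLY}, in which $\delta=1$ and $\gamma=-0.04$, and take all $\lambda_{ij}=0.05$. Both assumptions hold. The critical growth is a short position of $500\log\frac T{T-t}+O(1)$ for population 2.

Two cases are not treated here. We do not determine the uniqueness class for non-degenerate type distributions. We also do not know whether Theorem \ref{thm:test}(ii) holds when $\gamma_1\gamma_2<0$.

\end{document}
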